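# Lipschitz Feedback for Multiple Reach-Avoid Tasks via Brownian Dither: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the value that Hamilton-Jacobi reachability computes for a finite-horizon multiple reach-avoid task can be attained by Lipschitz state feedback, with one law per target, when the value functions are not differentiable. The system is control-affine, with bounded Lipschitz coefficients, a compact convex input set and a bounded disturbance. The task is described by Lipschitz functions. Deterministic feedback can lose a fixed amount however large its gain is. We show that adding an artificial Brownian signal to the measurement closes this gap. For every task with $N$ targets, we construct a controller that comes within $\varepsilon$ of the computed value with probability at least $1-\mu$ against every causal disturbance, even one that observes the signal. Its gain is $O(\varepsilon^{-2}\log(1/\mu)+N/\varepsilon)$, and it tolerates adversarial measurement errors of the order of the reciprocal of this bound. We then prove that the dependence on $\varepsilon$ and $\mu$ is optimal in the worst case. For one fixed planar system with one target, and for small $\varepsilon$ and $\mu$, every randomized memoryless feedback with this guarantee needs gain $\Omega(\varepsilon^{-2}\log(1/\mu))$. Even a discontinuous one tolerates only measurement errors of size $O(\varepsilon^2/\log(1/\mu))$.

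## 1 Introduction

### 1.1 Motivations

Hamilton-Jacobi reachability (HJR) is a standard tool for formal controller synthesis under disturbance. It first computes a value function, whose sign indicates whether a task is feasible [1]. It then extracts a feedback law or a safety filter from the gradient of that function [2].

Chen, Li and Yin [3] carried out this program for *multiple reach-avoid* (MRA) tasks, in which several targets must be visited in order under state constraints. They compute one value function per target by a cascade of variational inequalities. Their controller applies one Lipschitz state feedback per target. Its correctness proof assumes that all value functions are differentiable and that suitable Lipschitz laws exist.

These assumptions cannot simply be dropped. A value function typically has a kink wherever the controller must choose between two alternatives. A continuous law must blend the alternatives somewhere, and the disturbance may hold the state there. A discontinuous law has the same weakness when the state is measured with a small error.

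This leaves a basic question. How much of the computed value can a controller of this form deliver, and what gain and sensor accuracy does it need?

### 1.2 Our Results

We answer this question for controllers that may use a random signal generated independently of the plant. The standing assumptions are bounded Lipschitz control-affine dynamics, a compact convex input set and Lipschitz task functions.

- First, we regularize the value functions of [3] at a resolution $\delta$. The resulting smooth functions satisfy a barrier inequality with an extra Laplacian term of order $\delta$ (Proposition 1). No differentiability is assumed, and no new partial differential equation is solved.

- We then produce this Laplacian term by adding a Brownian dither to the measurement. The controller has gain $O(1/\delta)$ and tolerates measurement errors of size $\delta$. With probability at least $1-\mu$, it loses only $O(\sqrt{\delta\log(1/\mu)}+N\delta)$ of the computed value, provided $\delta\log(1/\mu)$ is small (Theorem 1).

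- Next, we prove a matching lower bound for a fixed planar system. Every randomized memoryless feedback with gain $1/\delta$ can be made to lose $\varepsilon$ with probability at least $\frac1{16}e^{-O(\varepsilon^2/\delta)}$, for $\delta\le\varepsilon\le10^{-3}$. The same holds for discontinuous feedback under measurement errors of size $\delta$ (Theorem 2).

- Finally, we conclude that for fixed $N$ the worst-case optimal gain is $\Theta(\varepsilon^{-2}\log(1/\mu))$. The deterministic synthesis problem of [3] can be unsolvable even for a strictly feasible task (Theorem 3).

### 1.3 Related Works

It is classical that continuous strategies can be weaker than discontinuous ones in differential games [4]. Topological obstructions to continuous safe feedback and to control barrier functions are given in [5, 6]. The fragility of memoryless feedback under measurement errors is studied in [7, 8]. The usual remedies store information about the past state, either by sample-and-hold [9, 10, 11] or by hysteresis [8]. Our controller stores nothing about the past state except the index of the current target.

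The upper bound combines known ideas. Sup-convolution goes back to Lasry and Lions [12], and related regularizations underlie proximal aiming [10]. Approximation of a deterministic game by a slightly noisy one is due to Fleming [13], and its square-root error appears in [14]. The closest synthesis method is the *stochastic guide* of Krasovskii and Kotel'nikova [15] and Averboukh [16]. There the controller steers the plant toward an auxiliary random process that is itself driven by observations of the plant. Our auxiliary signal is independent of the plant, so each realization gives an ordinary Lipschitz feedback for each target. Deterministic dither is classical [17], and random-walk perturbations are used in online learning to limit switching [18].

The lower bound does not follow from the sharpness of vanishing viscosity, because it covers every way of randomizing a memoryless law. Its proof implements, inside the closed loop, the correlation-increasing transfers known from the theory of distributions with fixed marginals [19]. To our knowledge, neither the general guarantee for randomized Lipschitz feedback nor the matching lower bound has appeared before.

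### 1.4 Organizations

Sections 2 and 3 give the background and the problem. Section 4 regularizes the value functions, and Section 5 constructs the controller. Section 6 proves the lower bound through a case study. Section 7 concludes.

## 2 Preliminary

**Notations:** We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. A state and a time are combined into $z=(x,t)\in\mathbb R^k$, where $k=n+1$. The operators $\nabla$ and $\Delta$ act on all $k$ variables.

### 2.1 System and Trajectories

Consider the system
$$
\dot x=f(x,t)+g(x,t)u+p(x,t)d,\qquad x\in\mathbb R^n,\ u\in\mathcal U,\ d\in\mathcal D,\ t\in[0,T]. \tag{1}
$$
An MRA task consists of targets $\mathcal T_i=\{h_{\mathcal T_i}\ge0\}$ and safe regions $\mathcal G_i=\{h_{\mathcal G_i}\ge0\}$ in $\mathbb R^n\times[0,T]$, for $i=1,\dots,N$. The *robustness* of a trajectory $\xi$ is
$$
\rho(\xi)=\max_{0=\tau_0\le\dots\le\tau_N\le T}\ \min_{1\le i\le N}\ \min\Big\{h_{\mathcal T_i}(\xi(\tau_i),\tau_i),\ \min_{t\in[\tau_{i-1},\tau_i]}h_{\mathcal G_i}(\xi(t),t)\Big\}. \tag{2}
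$$
The trajectory satisfies the task in the sense of [3] exactly when $\rho(\xi)\ge0$.

**Assumption 1.** The set $\mathcal U$ is compact and convex, and $\mathcal D$ is compact. The functions $f,g,p$ are bounded and Lipschitz in $(x,t)$. All $h_{\mathcal T_i}$ and $h_{\mathcal G_i}$ are $\Lambda_0$-Lipschitz.

This assumption is in force throughout. Compared with the system model of [3], it adds convexity of $\mathcal U$ and Lipschitz dependence on time.

We extend all data to $t\in\mathbb R$ by freezing $t$ at the nearest endpoint of $[0,T]$. Define
$$
F(z,u,d)=\big(f(z)+g(z)u+p(z)d,\ 1\big),\qquad H(z,q)=\max_{u\in\mathcal U}\min_{d\in\mathcal D}\langle q,F(z,u,d)\rangle .
$$
Let $M$ bound $|F|$, and let $K$ be a Lipschitz constant of $F$ in $z$. The letter $C$ denotes constants that depend only on $n,T,M,K,\Lambda_0$ and $\mathcal U$. They may change from line to line, and they do not depend on $N$.

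### 2.2 Time-Varying Reachability

Put $V_{N+1}=+\infty$. For $i=N,\dots,1$, the cascade of [3] sets $\ell_i=\min\{h_{\mathcal T_i},V_{i+1}\}$ and
$$
V_i(x,t)=\inf_\gamma\sup_{\mathbf u}\max_{s\in[t,T]}\min\Big\{\ell_i(\xi(s),s),\ \min_{s'\in[t,s]}h_{\mathcal G_i}(\xi(s'),s')\Big\}. \tag{3}
$$
Here $\mathbf u$ ranges over measurable inputs, $\gamma$ ranges over non-anticipative disturbance strategies, and $\xi$ is the resulting trajectory with $\xi(t)=x$. We use (3) for $t\in[-1,T]$ and extend $V_i$ constantly in time outside this interval.

We use the following standard facts about reach-avoid games with Lipschitz data; see [1]. The function $V_i$ is Lipschitz. For $-1<t<T$, it is a viscosity solution of
$$
\min\big\{\max\{H(z,\nabla V_i),\ \ell_i-V_i\},\ h_{\mathcal G_i}-V_i\big\}=0. \tag{4}
$$
In particular:

- **(V1)** $V_i\le h_{\mathcal G_i}$, and $V_i=\min\{\ell_i,h_{\mathcal G_i}\}$ for $t\ge T$.
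- **(V2)** Suppose that $-1<t<T$, that $V_i(z)>\ell_i(z)$, and that $V_i-\psi$ has a local maximum at $z$ for a smooth $\psi$. Then $H(z,\nabla\psi(z))\ge0$.

**Lemma 1.** *The functions $V_1,\dots,V_N$ have a common Lipschitz constant $\Lambda$ with $\Lambda_0\le\Lambda\le C$.*

**Proof.** By Gronwall's inequality and backward induction in (3), $V_i(\cdot,t)$ is $\Lambda_0e^{K(T-t)}$-Lipschitz for $t\in[-1,T]$.

Equation (4) holds pointwise almost everywhere. At such a point, either $H(z,\nabla V_i)=0$, or $V_i$ equals one of $h_{\mathcal G_i},h_{\mathcal T_i},V_{i+1}$. In the first case, $|\partial_tV_i|\le M\Lambda_0e^{K(T+1)}$. For the other cases, recall that two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Since $M\ge1$, induction gives $|\partial_tV_i|\le M\Lambda_0e^{K(T+1)}$ almost everywhere, for every $i$. ∎

**Remark 1.** The number $V_1(x_0,0)$ equals the game value $\inf_\gamma\sup_{\mathbf u}\rho$ if $N=1$, and more generally if $h_{\mathcal G_1}\le\dots\le h_{\mathcal G_N}$. Otherwise it can be smaller [20]. Our benchmark is always the computed value $V_1(x_0,0)$, and we do not assume that the safe regions are nested.

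## 3 Problem Formulation

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ be a filtered probability space satisfying the usual conditions.

**Definition 1 (Random Feedback).** A *random feedback* is a map $\mathbf c:\mathbb R^n\times[0,T]\times\Omega\to\mathcal U$ whose restriction to times in $[0,t]$ is $\mathcal B(\mathbb R^n\times[0,t])\otimes\mathcal F_t$-measurable for each $t$. It has *gain* at most $L$ if every $\mathbf c(\cdot,t,\omega)$ is $L$-Lipschitz. A *staged controller* applies $N$ random feedbacks in order. It passes to the next one when the measured state enters a switching set, which may depend causally on $(t,\omega)$.

A random feedback has no memory of the plant. For $N=1$, a staged controller is a single random feedback.

**Definition 2 (Environment).** An *environment with error level $\delta$* is a pair of progressively measurable processes $d(t)\in\mathcal D$ and $e(t)\in\mathbb R^n$ with $|e(t)|_\infty\le\delta$. The measured state is $\xi(t)+e(t)$, so the input is $u(t)=\mathbf c(\xi(t)+e(t),t,\omega)$.

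The environment is chosen after the controller. It may use all past and present random choices of the controller, but not future ones.

We call a controller *$(\varepsilon,\mu)$-optimal at $x_0$ under error level $\delta$* if
$$
\mathbb P\big(\rho(\xi)\ge V_1(x_0,0)-\varepsilon\big)\ge1-\mu
$$
for every such environment and every adapted closed-loop trajectory $\xi$ from $x_0$. If $V_1(x_0,0)\ge\varepsilon$, such a controller completes the task with probability at least $1-\mu$.

**Problem 1.** Construct $(\varepsilon,\mu)$-optimal staged controllers, and determine

1. the smallest gain that is needed when the state is measured exactly;
2. the largest error level that can be tolerated when the gain is unrestricted.

## 4 Value Function Regularization

Fix a resolution $\delta\in(0,1]$ with $2\delta+\Lambda\sqrt\delta<1/2$, and put $a=\sqrt\delta$. The construction has three steps.

**Step 1: Sup-convolution at scale $\sqrt\delta$.** Define
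$$
b_i(z)=\max_{w\in\mathbb R^k}\Big\{V_i(w)-\frac{|w-z|^2}{2a}\Big\}. \tag{5}
$$
This function is $\Lambda$-Lipschitz and satisfies $V_i\le b_i\le V_i+\Lambda^2a/2$. Moreover, $b_i+|z|^2/(2a)$ is convex, being a maximum of affine functions. If $b_i$ is differentiable at $z$ and $z^*$ is a maximizer in (5), then
$$
\nabla b_i(z)=(z^*-z)/a,\qquad |z^*-z|\le\Lambda a. \tag{6}
$$
At such points, let $u_i^*(z)$ be a Borel selection of the maximizers of $u\mapsto\langle\nabla_xb_i(z),g(z)u\rangle$ over $\mathcal U$. On the remaining null set, let $u_i^*$ be a fixed element of $\mathcal U$.

**Step 2: Averaging at scale $\delta$.** Fix a smooth even probability density $\varphi$ that is positive on $(-3,3)$, zero elsewhere, and nonincreasing on $[0,3]$. Let $X/\delta$ have $k$ independent coordinates with density $\varphi$. Let $X'$ be uniform on $[-\delta,\delta]^k$. Define
$$
B_i(y)=\mathbb E\,b_i(y+X),\qquad c_i(y)=\mathbb E\,u_i^*(y+X'). \tag{7}
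$$
The function $B_i$ is smooth, with bounded second derivatives and
$$
|\nabla B_i|\le\Lambda,\qquad |B_i-V_i|\le C\sqrt\delta. \tag{8}
$$
The function $c_i$ takes values in $\mathcal U$ by convexity. It is $(C/\delta)$-Lipschitz because it averages a bounded function over a cube of side $2\delta$.

**Step 3: Switching sets.** With $B_{N+1}=+\infty$ and $C_0=\Lambda^2+8\sqrt k\Lambda$, define
$$
\Sigma_i=\big\{y:\ B_i(y)\le B_{i+1}(y)+C_0\delta\ \text{ and }\ B_i(y)\le h_{\mathcal T_i}(y)+C_0\sqrt\delta\big\}. \tag{9}
$$

The averaged input $c_i$ can be poor where $\nabla b_i$ varies strongly within distance $\delta$. The next lemma shows that $\Delta B_i$ is large and positive at all such points.

**Lemma 2.** *For every $y\in\mathbb R^k$,*
$$
\mathbb E\,\big|\nabla b_i(y+X)-\nabla B_i(y)\big|\le6k\delta\Big(\Delta B_i(y)+\frac{k+1}a\Big).
$$

**Proof.** Let $\tilde X$ be an independent copy of $X$. Let $\varphi_\delta$ and $\Psi$ be the density and distribution function of one coordinate. Since $\varphi_\delta$ is even, unimodal and supported on $[-3\delta,3\delta]$, we have $\min\{\Psi,1-\Psi\}\le3\delta\varphi_\delta$. Hence every smooth $\psi:\mathbb R\to\mathbb R$ satisfies
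$$
\mathbb E|\psi(X_1)-\psi(\tilde X_1)|\le\int|\psi'|\,2\Psi(1-\Psi)\le6\delta\,\mathbb E|\psi'(X_1)|.
$$

Suppose first that $b_i$ is smooth. Note that $\nabla B_i(y)=\mathbb E\nabla b_i(y+\tilde X)$. Apply Jensen's inequality, and replace the coordinates of $X$ by those of $\tilde X$ one at a time. This gives
$$
\mathbb E|\nabla b_i(y+X)-\nabla B_i(y)|\le6\delta\sum_{j,l}\mathbb E|\partial_j\partial_lb_i(y+X)|.
$$
The matrix $P=\nabla^2b_i+I/a$ is positive semidefinite, so $|P_{jl}|\le(P_{jj}+P_{ll})/2$. Therefore
$$
\sum_{j,l}|\partial_j\partial_lb_i|\le k\operatorname{tr}P+\frac ka=k\Big(\Delta b_i+\frac{k+1}a\Big).
$$
Taking expectations proves the claim in the smooth case.

In general, apply this to mollifications of $b_i$, which have the same Lipschitz and semiconvexity constants. Their gradients converge boundedly and almost everywhere, so the left side converges. The right side converges because both derivatives can be placed on the smooth density of $X$. ∎

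Define the dither intensity by
$$
\nu=6kC_1\delta,\qquad C_1=M\,(2\varphi(2))^{-k}. \tag{10}
$$

**Proposition 1.** *There is a constant $C_2\le C$ with the following property. Suppose that $\hat y\notin\Sigma_i$, that $|\hat y-y|_\infty\le\delta$, and that the time coordinate of $y$ is at least $-1/2$. Then, for every $d\in\mathcal D$,*
$$
\big\langle\nabla B_i(y),F(y,c_i(\hat y),d)\big\rangle+\nu\Delta B_i(y)\ge-C_2\sqrt\delta. \tag{11}
$$

**Proof.** Let $z\in\hat y+[-\delta,\delta]^k$ be a point of differentiability of $b_i$, and let $z^*$ be a maximizer in (5).

We first show that $V_i(z^*)>\ell_i(z^*)$. Suppose not. If $i<N$, then (5) gives $b_i(z)\le b_{i+1}(z)$. For every $i$, (5) and (6) give
$$
b_i(z)\le h_{\mathcal T_i}(z^*)\le h_{\mathcal T_i}(\hat y)+\Lambda^2a+\sqrt k\Lambda\delta.
$$
Also, $|B_j(\hat y)-b_j(z)|\le4\sqrt k\Lambda\delta$ for all $j\le N$. These inequalities imply $\hat y\in\Sigma_i$, a contradiction.

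By (V1), the time coordinate of $z^*$ is therefore less than $T$. It exceeds $-1$ by the choice of $\delta$. Apply (V2) at $z^*$ with $\psi(w)=|w-z|^2/(2a)$. By (6), this gives $H(z^*,\nabla b_i(z))\ge0$. Since $u$ and $d$ enter $F$ separately, every $d\in\mathcal D$ satisfies
$$
\langle\nabla b_i(z),F(z,u_i^*(z),d)\rangle\ge H(z,\nabla b_i(z))\ge-K\Lambda^2a.
$$
As $|z-y|_\infty\le2\delta$, it follows that
$$
\langle\nabla B_i(y),F(y,u_i^*(z),d)\rangle\ge-C\sqrt\delta-M|\nabla b_i(z)-\nabla B_i(y)|.
$$

Now average over $z=\hat y+X'$. The function $F$ is affine in $u$. The density of $\hat y+X'$ is at most $(2\varphi(2))^{-k}$ times the density of $y+X$. Hence
$$
\langle\nabla B_i(y),F(y,c_i(\hat y),d)\rangle\ge-C\sqrt\delta-C_1\,\mathbb E|\nabla b_i(y+X)-\nabla B_i(y)|.
$$
By Lemma 2 and (10), the right side is at least $-C\sqrt\delta-\nu\Delta B_i(y)-\nu(k+1)/a$. Since $\nu/a\le C\sqrt\delta$, this proves (11). ∎

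## 5 Control Synthesis Procedure

Inequality (11) is a barrier condition for a diffusion, whereas the plant is deterministic. We therefore create the diffusion inside the controller. Let $W$ be a $k$-dimensional $(\mathcal F_t)$-Brownian motion, and define the dither $\zeta=\sqrt{2\nu}\,W$.

> **Algorithm 1: Dithered Control Synthesis**
>
> **Input:** the value functions $V_1,\dots,V_N$ and a resolution $\delta$.
>
> 1. Compute $c_i$ and $\Sigma_i$ from (7) and (9).
> 2. At each time $t$, form $\hat Y(t)=(\xi(t)+e(t),\,t)+\zeta(t)$ from the measured state.
> 3. For $i=1,\dots,N$: apply $u(t)=c_i(\hat Y(t))$ until $\hat Y(t)$ enters $\Sigma_i$ or $t=T$.
> 4. If time remains, continue to apply $c_N(\hat Y(t))$.

For each realization of $\zeta$, the law used in stage $i$ is $(x,t)\mapsto c_i((x,t)+\zeta(t))$. It is Lipschitz in $x$ and uniformly continuous in $t$, as required in [3]. It also respects the input constraint exactly.

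**Theorem 1.** *Under Assumption 1 there is a constant $C$, independent of $N$, with the following property. Let $\delta>0$ and $\mu\in(0,1/2]$ satisfy $\delta\log(1/\mu)\le1/C$. Then the controller of Algorithm 1 has gain at most $C/\delta$. For every $x_0$ and every environment with error level $\delta$,*
$$
\mathbb P\Big(\rho(\xi)\ge V_1(x_0,0)-C\sqrt{\delta\log(1/\mu)}-CN\delta\Big)\ge1-\mu.
$$

**Proof.** Let $\tau_0=0$ and
$$
\tau_i=\min\big\{T,\ \inf\{t\ge\tau_{i-1}:\hat Y(t)\in\Sigma_i\}\big\}.
$$
In each stage, the closed loop is pathwise an ordinary differential equation that is Lipschitz in $x$ and measurable in $t$. Thus $\xi$ exists, is unique and is adapted. The $\tau_i$ are stopping times by the début theorem.

Write $Z(t)=(\xi(t),t)$ and $Y=Z+\zeta$. Then $Y$ is continuous, $|\hat Y-Y|_\infty\le\delta$, and
$$
dY=F(Z,u,d)\,dt+\sqrt{2\nu}\,dW.
$$

*The good event.* Let $i(t)$ be the index of the law in use at time $t$, and define
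$$
R(t)=\sqrt{2\nu}\int_0^t\big\langle\nabla B_{i(s)}(Y(s)),dW(s)\big\rangle.
$$
By (8) and (10), the quadratic variations of $R$ and of the coordinates of $\zeta$ are at most $C\delta$ on $[0,T]$. A continuous martingale that starts at zero and has quadratic variation at most $v$ leaves $[-r,r]$ with probability at most $2e^{-r^2/(2v)}$ [21]. Hence, with probability at least $1-\mu$,
$$
\sup_{t\le T}|R(t)|+\sup_{t\le T}|\zeta(t)|\le r:=C\sqrt{\delta\log(1/\mu)}. \tag{12}
$$
By taking the constant in the theorem large enough, we may assume $\sqrt\delta\le r\le1/2$ and that $\delta$ is as small as Section 4 requires. We work on the event (12). On it, the time coordinate of $Y$ is at least $-1/2$.

*Within a stage.* For $t\in[\tau_{i-1},\tau_i)$ we have $\hat Y(t)\notin\Sigma_i$, so Proposition 1 applies. Replacing $F(Y,u,d)$ by $F(Z,u,d)$ changes the left side of (11) by at most $K\Lambda r$. Itô's formula therefore gives, for $t\in[\tau_{i-1},\tau_i]$,
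$$
B_i(Y(t))\ge B_i(Y(\tau_{i-1}))-Cr\,(t-\tau_{i-1})+R(t)-R(\tau_{i-1}). \tag{13}
$$

*At a switch.* Suppose that $\tau_i<T$. Then $\hat Y\in\Sigma_i$ at time $\tau_i$ or at times decreasing to $\tau_i$. By (9), the continuity of $Y$ and the bound $|\hat Y-Y|_\infty\le\delta$,
$$
B_{i+1}(Y(\tau_i))\ge B_i(Y(\tau_i))-C\delta,\qquad h_{\mathcal T_i}(Y(\tau_i))\ge B_i(Y(\tau_i))-C\sqrt\delta. \tag{14}
$$

*Combining the stages.* Let $j$ be the first index with $\tau_j=T$, or let $j=N$ if there is none. Add (13) and the first inequality in (14) over consecutive stages. The increments of $R$ telescope, and the stage lengths sum to at most $T$. By (8) and (12),
$$
V_i(Z(t))\ge V_1(x_0,0)-C(r+N\delta)=:\lambda\qquad\text{for } i\le j,\ t\in[\tau_{i-1},\tau_i].
$$
By (V1), $h_{\mathcal G_i}(Z(t))\ge\lambda$ on the same intervals. If $\tau_i<T$, the second inequality in (14) gives $h_{\mathcal T_i}(Z(\tau_i))\ge\lambda-Cr$.

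If $\tau_j=T$, then $\tau_j=\dots=\tau_N=T$, and repeated use of (V1) gives
$$
\min_{i\ge j}\min\{h_{\mathcal T_i}(Z(T)),h_{\mathcal G_i}(Z(T))\}=V_j(Z(T))\ge\lambda.
$$
Thus the times $\tau_i$ show in (2) that $\rho(\xi)\ge\lambda-Cr$. ∎

**Remark 2 (Task filter).** The proof uses the input only through the condition
$$
u\in\mathcal U,\qquad\min_{d\in\mathcal D}\langle\nabla B_i(Y),F(Y,u,d)\rangle+\nu\Delta B_i(Y)\ge-C_2\sqrt\delta. \tag{15}
$$
This adds one linear inequality to the input constraint. By Proposition 1, it is feasible throughout stage $i$ on the event (12). With exact measurements, any adapted input that satisfies (15) whenever it is feasible has the same probabilistic guarantee. Thus (15) can replace the constraint in the quadratic program of [3] without a differentiability assumption.

**Remark 3 (Generating the dither).** The proof needs only that $\hat Y$ is progressively measurable and that $|\hat Y-Y|_\infty\le\delta$. Half of this allowance can be spent on approximating $\zeta$. For example, each coordinate may be updated only when it has moved by $\delta/2$. This replaces the Brownian path by a random walk with finitely many steps.

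## 6 Case Study and Lower Bound

We now show that no other way of randomizing a memoryless law improves the rate in Theorem 1.

### 6.1 Two Tanks

A unit load must be split between two tanks, and the environment may refill either of them:
$$
\dot x_1=d_1-u,\qquad\dot x_2=d_2-(1-u),\qquad u\in[0,1],\quad d\in[0,2]^2. \tag{16}
$$
Let $x_0=(-\frac12,-\frac12)$, $T=2$, $N=1$ and $m(x)=\max\{x_1,x_2\}$. The task is to have both levels nonpositive at time $1$, or at least one level nonnegative at time $2$. We encode it by
$$
h_{\mathcal G_1}\equiv1,\qquad h_{\mathcal T_1}(x,t)=\max\{-m(x)-2|t-1|,\ m(x)-2|t-2|\}. \tag{17}
$$
Assumption 1 holds. Since $t\mapsto m(\xi(t))$ is $2$-Lipschitz,
$$
\rho(\xi)=\min\big\{1,\ \max\{-m(\xi(1)),\ m(\xi(2))\}\big\}. \tag{18}
$$

We have $V_1(x_0,0)\ge0$. Indeed, against any non-anticipative strategy, apply $u=0$ on $[0,1]$. Then put the whole load on a tank that is lowest at time $1$. This gives $m(\xi(2))\ge m(\xi(1))$, and hence $\rho(\xi)\ge0$.

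Let $\mathbf c$ be a random feedback for (16). We treat two cases together:

- **(A)** $\mathbf c$ has gain at most $1/\delta$, and the state is measured exactly.
- **(B)** $\mathbf c$ is arbitrary, and the environment has error level $\delta$.

In either case, the choice $d=(u,1-u)+v$ imposes any velocity $v\in[0,1]^2$. So the environment can hold the state or raise it. To lower a level, it needs the controller to drain that tank.

### 6.2 The Exchange Move

Put $\eta=\delta/4$. For a square $x+[0,\eta]^2$, we call $x$ the *bottom* corner and $x+(\eta,\eta)$ the *top* corner. The other two are the *side* corners.

**Lemma 3.** *Fix such a square and a time slot $[t,t+5\eta]$. In cases (A) and (B), one side corner can be designated, as an $\mathcal F_{t+4\eta}$-measurable function of $\omega$, so that the following holds. Starting from either side corner at time $t$, the environment can causally bring the state by time $t+5\eta$ to the bottom corner if it started at the designated corner, and to the top corner otherwise.*

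**Proof.** Designate $x+(\eta,0)$ if the mean of $\mathbf c(x,\cdot,\omega)$ over $[t,t+4\eta]$ is at least $1/2$. Otherwise designate $x+(0,\eta)$.

During $[t,t+4\eta]$, the environment lets the state slide along its edge toward $x$, and holds it at $x$ if it arrives. From $x+(\eta,0)$ it uses $d=(0,1-u)$, and the sliding speed is $u$. From $x+(0,\eta)$ it uses $d=(u,0)$, and the speed is $1-u$. This does not require knowing the designation.

At each time $s$ of the slide, $|u(s)-\mathbf c(x,s,\omega)|\le1/4$. In case (A), this follows from $|\xi(s)-x|\le\eta$. In case (B), the environment takes $e(s)=x-\xi(s)$, so that $u(s)=\mathbf c(x,s,\omega)$.

If the state started at the designated corner and had not arrived by time $t+4\eta$, its mean speed would be at least $1/4$. It would then have covered the whole edge, a contradiction. So it arrives, and it is held at $x$.

If the state started at the other corner, it lies in the square at time $t+4\eta$. A constant velocity in $[0,1]^2$ then takes it to the top corner in time $\eta$. ∎

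The controller determines which side corner descends. However, if the two side corners carry equal probability, the resulting distribution does not depend on this choice. We now apply the move to many squares at once.

Label the points of a lattice quadrant of spacing $\eta$ by *sites* $(i,j)\in\{0,1,\dots\}^2$, where larger indices mean lower levels. Square $(i,j)$ has top corner $(i,j)$, bottom corner $(i+1,j+1)$, and side corners $(i+1,j)$ and $(i,j+1)$.

Let $[i]$ denote the unit mass at $i$. For $q\in(0,1/2]$, put $\theta=1-q$ and $G=\sum_{i\ge1}q\theta^{i-1}[i]$. For $\beta\in[0,1/2]$, define a probability distribution on sites by
$$
\pi_\beta=\beta\big(G\otimes G+[0]\otimes[0]\big)+\big(\tfrac12-\beta\big)\big(G\otimes[0]+[0]\otimes G\big). \tag{19}
$$
Both marginals of $\pi_\beta$ equal $([0]+G)/2$.

**Lemma 4.** *Let $0<\beta\le1/4$. Using private random choices, the environment can act for one slot so that, for every fixed $\omega$, the site distribution $\pi_\beta$ becomes $\pi_{\beta(1+q^2/2)}$.*

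**Proof.** Put $\alpha=\beta q^2/2$, and give square $(i,j)$ the weight $w_{ij}=\alpha\theta^{i+j}$. At a site $v$, the environment selects each square $(i,j)$ having $v$ as a side corner with probability $w_{ij}/\pi_\beta(v)$. It performs the move of Lemma 3 in the selected square. With the remaining probability, it holds the state.

These probabilities sum to at most one:

- At $v=(i,j)$ with $i,j\ge1$, the two weights total $2\alpha\theta^{i+j-1}\le\beta q^2\theta^{i+j-2}=\pi_\beta(v)$.
- At $v=(i,0)$ or $(0,i)$ with $i\ge1$, the single weight is $\alpha\theta^{i-1}\le(\frac12-\beta)q\theta^{i-1}=\pi_\beta(v)$.
- The site $(0,0)$ is not a side corner of any square.

Whichever corner is designated, square $(i,j)$ removes mass $w_{ij}$ from each side corner and adds $w_{ij}$ to both its top and its bottom corner. The total change is
$$
\alpha\sum_{i,j\ge0}\theta^{i+j}\big([i]-[i+1]\big)\otimes\big([j]-[j+1]\big)=\alpha\,([0]-G)\otimes([0]-G).
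$$
By (19), this equals $\pi_{\beta+\alpha}-\pi_\beta$. ∎

### 6.3 The Lower Bound

**Theorem 2.** *Consider (16)–(17), and let $0<\delta\le\varepsilon\le10^{-3}$. For every random feedback, in each of the cases (A) and (B), there are an environment and an adapted closed-loop trajectory from $x_0$ such that*
$$
\mathbb P\big(\rho(\xi)\le-\varepsilon\big)\ge\frac1{16}\exp\Big(-\frac{C_*\varepsilon^2}{\delta}\Big),\qquad C_*=4\cdot10^4.
$$

**Proof.** *Parameters.* Put
$$
\kappa=\Big\lceil\frac\varepsilon\eta\Big\rceil,\qquad J=\Big\lfloor\frac1{5\eta}\Big\rfloor,\qquad q=\frac{32\kappa}J+\frac3{\sqrt J}.
$$
Then $\varepsilon\le\kappa\eta\le5\varepsilon/4$ and $J\ge1/(6\eta)\ge600$. Consequently $\kappa/J\le0.0075$ and $q\le1/2$.

Place site $(i,j)$ at the point $\eta(2\kappa-i,\,2\kappa-j)$. Call it *admissible* if $\min\{i,j\}\le\kappa$ and $\max\{i,j\}\le J$. An admissible site lies in $[-\frac12,\frac12]^2$ and has $m\ge\varepsilon$. Call a site *deep* if $\min\{i,j\}>3\kappa$. A deep site has $m\le-\varepsilon$.

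*The environment.* Let $\beta_l=\frac14(1+q^2/2)^{l-J}$ for $l=0,\dots,J$. Using private randomness independent of $\omega$, draw a site $v_0$ from $\pi_{\beta_0}$. Generate $v_1,\dots,v_J$ by the rule of Lemma 4, on $J$ consecutive slots starting at time $1$. The designations depend only on $\omega$, the square and the slot. So this chain is defined for every $v_0$, and for every fixed $\omega$ the site $v_l$ has distribution $\pi_{\beta_l}$.

If $v_0$ is admissible, the environment moves the state from $x_0$ to $v_0$ during $[0,1]$, with a constant velocity in $[0,1]^2$. It then makes the state follow the chain, and holds it at $v_J$ until time $2$. If $v_0$ is not admissible, it holds the state at $x_0$. By (18), $\rho(\xi)\le-\varepsilon$ whenever $v_0$ is admissible and $v_J$ is deep.

*The probability.* Fix $\omega$. The distribution $G$ gives mass $\theta^l$ to the integers larger than $l$. Thus $v_J$ is deep with probability $\frac14\theta^{6\kappa}$, while $v_0$ is inadmissible with probability at most $\beta_0\theta^{2\kappa}+\theta^J$.

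The choice of $q$ gives $q^2J/4\ge8q\kappa+9/4$. Since $\log(1+q^2/2)\ge q^2/4$ and $\theta\ge e^{-2q}$,
$$
\beta_0\le\tfrac14e^{-q^2J/4}\le\tfrac1{16}\theta^{4\kappa}.
$$
Since $J\ge12\kappa$, we also have $\theta^{J-6\kappa}\le e^{-qJ/2}\le e^{-3\sqrt J/2}\le\frac1{16}$.

Write $s=\kappa/\sqrt J$. The probability that $v_0$ is admissible and $v_J$ is deep is therefore at least
$$
\Big(\frac14-\frac1{16}-\frac1{16}\Big)\theta^{6\kappa}\ge\frac18e^{-12q\kappa}=\frac18e^{-384s^2-36s}\ge\frac1{16}e^{-884s^2}.
$$
The last step uses $36s\le\log2+500s^2$. Since $s^2\le38\varepsilon^2/\delta$, this is at least the claimed bound.

The estimate holds for every $\omega$. By Fubini's theorem, some fixed value of the private randomness achieves the same bound under $\mathbb P$. With that value fixed, $(d,e)$ is progressively measurable with respect to $(\mathcal F_t)$, so it is an environment. ∎

Combining the two theorems gives the worst-case answer to Problem 1.

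**Theorem 3.**

1. *Under Assumption 1, let $\varepsilon\in(0,1]$, $\mu\in(0,1/2]$ and $L_0=\varepsilon^{-2}\log(1/\mu)+N/\varepsilon$. There is a staged controller with gain at most $CL_0$ that is $(\varepsilon,\mu)$-optimal at every initial state under error level $1/(CL_0)$.*

2. *There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for (16)–(17), $\varepsilon\in(0,\varepsilon_0]$ and $\mu\in(0,1/32]$. If a random feedback with gain $L$ is $(\varepsilon,\mu)$-optimal at $x_0$ under exact measurements, then*
$$L\ge c_0\,\varepsilon^{-2}\log(1/\mu).$$
*If any random feedback is $(\varepsilon,\mu)$-optimal at $x_0$ under error level $\delta$, then*
$$\delta\le\frac{\varepsilon^2}{c_0\log(1/\mu)}.$$

3. *Add $5\cdot10^{-4}$ to $h_{\mathcal T_1}$ in (17). Then $V_1(x_0,0)>0$, but every deterministic feedback of finite gain violates the task for some disturbance signal.*

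**Proof.** For part 1, apply Theorem 1 with $\delta$ equal to a sufficiently small constant times $1/L_0$.

For part 2, write $L=1/\delta$ in the case of measurement errors. Apply Theorem 2 with $2\varepsilon$ in place of $\varepsilon$ and with resolution $\min\{1/L,\varepsilon\}$. Since $V_1(x_0,0)\ge0$, we obtain
$$
\log\frac1{16\mu}\le4C_*\varepsilon^2\max\{L,1/\varepsilon\}.
$$
For $\mu\le1/32$, the left side is at least $\log2$ and at least $\frac15\log(1/\mu)$. Choose $\varepsilon_0$ with $4C_*\varepsilon_0<\log2$. Then the maximum must equal $L$, and the claim follows with $c_0=1/(20C_*)$.

For part 3, the argument of Section 6.1 gives $V_1(x_0,0)\ge5\cdot10^{-4}$. Apply case (A) of Theorem 2 on a one-point probability space, with $\varepsilon=10^{-3}$ and $\delta$ small enough. An event of positive probability is then certain. So some disturbance signal gives robustness at most $-5\cdot10^{-4}$ for the shifted task. ∎

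**Remark 4.** Part 3 covers every deterministic dither added to a Lipschitz law, since the result is again a time-varying feedback of finite gain. The dither must therefore be unpredictable. The lower bound does not apply to controllers with additional memory. In (16), a controller that measures the state once at time $1$ and stores its decision has robustness at least $-\delta$ under error level $\delta$.

## 7 Conclusion

We showed that, under Assumption 1, the value computed by the HJR cascade for an MRA task can be approached with high probability by one Lipschitz feedback per target. It suffices to regularize the value functions at two scales and to add a Brownian dither to the measurement. For a fixed number of targets, the required gain is of order $\varepsilon^{-2}\log(1/\mu)$, and the tolerable measurement error is of the reciprocal order. A planar example shows that neither order can be improved and that randomization is necessary.

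These are worst-case rates, and our constants grow exponentially with the dimension and the horizon. It remains open whether the term $N/\varepsilon$ can be removed and which systems admit a smaller gain.
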